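\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\spn}{sp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}

\title{Sharp Error Propagation for Value Iteration\\ with Dynamic KL Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kullback-Leibler (KL) regularization makes value iteration average its errors, and Geometric Value Iteration (GVI) varies the KL coefficient so that inaccurate iterations receive little weight.
However, the known bound for this scheme contains the total variation of the weights times the size of the value functions, a term that can persist even when there is no error.
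We remove this term.
Whenever the total weight diverges, the asymptotic loss of the last policy is at most $2/(1-\gamma)^2$ times a weighted mean of discounted errors, and this constant is optimal.
For martingale noise, we find the order of the worst-case error floor.
We also prove that weights with bounded growth ratio preserve error averaging if and only if their normalized quadratic variation vanishes, a condition that the rule of GVI can violate.
Finally, we give a compensated evaluation step whose loss depends on the errors only through their weighted partial sums, for every choice of weights.
\end{abstract}

\section{Introduction}

Reinforcement learning algorithms rarely apply the Bellman operator exactly.
Sampling and function approximation perturb each update, and bootstrapping passes the perturbation on to later updates.
In approximate value and policy iteration, errors of size $\varepsilon$ can cost $2\gamma\varepsilon/(1-\gamma)^2$ \citep{bertsekas,scherrer}.
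A Kullback-Leibler (KL) penalty between successive policies helps because it lets errors from different iterations cancel \citep{azar,kozuno19,vieillard}.

When some iterations are much less accurate than others, one would like to give them less weight.
\citet{kitamura} introduced Geometric Value Iteration (GVI) for this purpose, together with an error bound for time-varying KL coefficients.
Their bound charges every change of weight in proportion to the size of the value functions.
Since an error-aware rule changes the weights all the time, this charge is of constant order for GVI itself.
The bound therefore leaves two questions open: does down-weighting large errors protect the policy, and does averaging survive when the weights fluctuate?

In this paper, we answer both questions.
Theorem~\ref{thm:main} bounds the loss for every coefficient sequence, with no variation term and with an optimal constant.
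Theorem~\ref{thm:iff} gives a necessary and sufficient condition for averaging, among deterministic weights with bounded growth ratio.

Section~\ref{sec:background} fixes notation and recalls the existing bound.
Section~\ref{sec:dynamic} states our results for the unmodified scheme.
Section~\ref{sec:cgvi} modifies the evaluation step so that fluctuating weights no longer obstruct averaging.
Section~\ref{sec:examples} applies the results to three error patterns, and Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and limitations.

\section{Background and Notations}\label{sec:background}

Fix a Markov Decision Process (MDP) with finite state and action sets $\s$ and $\A$, kernel $P$, discount $\gamma\in(0,1)$, and reward $r$ bounded in absolute value by $r_{\max}>0$.
Put $H=1/(1-\gamma)$ and $v_{\max}=Hr_{\max}$.
We write $\|\cdot\|$ for the $\ell_\infty$ norm and $\spn(f)=\max f-\min f$.
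Inequalities between vectors are component-wise, and scalars and functions of the state are extended to $\s\times\A$ when needed.

For a policy $\pi$, let $\langle\pi,q\rangle(s)=\sum_a\pi(a|s)q(s,a)$ and $P_\pi q=P\langle\pi,q\rangle$.
Its value functions are $v_\pi$ and $q_\pi$, and the optimal ones are $v_*$ and $q_*$.
The loss after iteration $k$ is
\[
L_k=\|v_*-v_{\pi_{k+1}}\|,\qquad\text{so that}\qquad \|q_*-q_{\pi_{k+1}}\|\le\gamma L_k .
\]

\paragraph{Mirror Descent Value Iteration with a Dynamic Coefficient}
Let $\lambda_k>0$ be KL coefficients and $\eta_k=1/\lambda_k$ the corresponding weights.
We call $(\eta_k)$ the \emph{schedule}.
Starting from the uniform policy $\pi_0$ and a fixed $q_0$, the scheme is
\begin{equation}\label{eq:scheme}
\begin{cases}
\pi_{k+1}=\argmax_\pi\ \langle\pi,q_k\rangle-\lambda_k\kl(\pi\|\pi_k),\\
v_k=\langle\pi_{k+1},q_k\rangle-\lambda_k\kl(\pi_{k+1}\|\pi_k),\\
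q_{k+1}=t_k+\epsilon_{k+1},\qquad t_k=r+\gamma Pv_k .
\end{cases}
\end{equation}
Here $\epsilon_{k+1}\in\R^{\s\times\A}$ is the evaluation error, and $\epsilon_0=0$.
Solving the maximization gives
\begin{equation}\label{eq:basic}
\eta_k(q_k-v_k)=\ln\pi_{k+1}-\ln\pi_k,\qquad
\langle\pi_k,q_k\rangle\le v_k\le\langle\pi_{k+1},q_k\rangle .
\end{equation}
A constant schedule gives Mirror Descent Value Iteration (MD-VI) \citep{geist,vieillard}.
GVI, with exact knowledge of the error norms, uses
\begin{equation}\label{eq:rule}
\lambda_k=\max(\alpha_1\|\epsilon_k\|,\alpha_2\lambda_{k-1}),\qquad \alpha_1>0,\quad \alpha_2\in(0,1).
\end{equation}
Define $Z_k=\sum_{j=0}^k\eta_j$, $\bar\eta_k=\max_{j\le k}\eta_j$ and $E_k=\sum_{j=0}^k\eta_j\epsilon_j$.
The total variation of a sequence $x$ is $V_k(x)=|x_0|+\sum_{j<k}|x_{j+1}-x_j|+|x_k|$.

\begin{theorem}[\citet{kitamura}, Theorem 2]\label{thm:old}
Let $q_{\max}$ bound $\|q_j\|$ and $\|t_j\|$ for all $j$. Then
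\[
\|q_*-q_{\pi_{k+1}}\|\le\frac{2H}{Z_k}\Big(\|E_k\|+V_{k+1}(\eta)\,q_{\max}+\gamma\ln|\A|\Big).
\]
\end{theorem}

We list the bound on $t_j$ explicitly because the original proof uses it.
For any non-constant periodic schedule, $V_{k+1}(\eta)/Z_k$ has a positive limit, so Theorem~\ref{thm:old} does not give convergence even with exact updates.
Moreover, $q_{\max}$ grows with the largest error, however little weight that error receives.

\section{Dynamic KL Regularization with Arbitrary Coefficients}\label{sec:dynamic}

The variation term in Theorem~\ref{thm:old} cannot simply be deleted.
Consider an MDP with states $x,s,o$ and actions $\pm$.
At $x$, action $+$ pays $-\Delta$ and leads to $s$.
Every other state-action pair pays zero and leads to $o$.
At odd iterations, let both actions at $s$ have error $1$ and use a weight $\theta<1$.
At even iterations, let there be no error and use weight $1$.
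Then $\|E_k\|/Z_k\to\theta/(1+\theta)$, which can be arbitrarily small.
Yet $q_j(x,+)=\gamma-\Delta$ at every even $j\ge2$, so for $\Delta=\gamma/2$ the policy converges to the wrong action and $L_k\to\gamma/2$.

The error was down-weighted when it occurred, but it returned through the bootstrap at full weight.
We account for this through the discounted errors and their weighted mean,
\[
e_k=\sum_{j=0}^k\gamma^{k-j}\|\epsilon_j\|,\qquad
\bar e_k=\frac1{Z_k}\sum_{j=0}^k\eta_je_j .
\]
Let $B=H(\spn(r)+\spn(q_0))$, which is at most $2v_{\max}$ when $q_0=0$.

\begin{theorem}\label{thm:main}
For every schedule and every error sequence, Eq.~\eqref{eq:scheme} satisfies
\begin{equation}\label{eq:main}
L_k\le 2H^2\,\bar e_k+\frac{H}{Z_k}\big(\bar\eta_kB+\ln|\A|\big).
\end{equation}
If $Z_k\to\infty$, then, whether or not $\bar\eta_k/Z_k\to0$,
\begin{equation}\label{eq:asym}
\limsup_k L_k\le2H^2\limsup_k\bar e_k .
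\end{equation}
For every $\gamma\in(0,1)$, Eq.~\eqref{eq:asym} is false with any constant smaller than $2H^2$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

Neither $V_k$ nor $q_{\max}$ appears.
The statement holds path by path, so the schedule may depend on the errors, as it does in Eq.~\eqref{eq:rule}.
The theorem also suggests how to choose $\alpha_2$.
Under Eq.~\eqref{eq:rule} we have $\eta_{j+i}\le\alpha_2^{-i}\eta_j$, and hence
\begin{equation}\label{eq:alpha}
\alpha_2>\gamma\quad\Longrightarrow\quad
\bar e_k\le\frac{\alpha_2}{\alpha_2-\gamma}\cdot\frac1{Z_k}\sum_{j=0}^k\eta_j\|\epsilon_j\| .
\end{equation}
Down-weighting thus protects the policy when the coefficient decays more slowly than the discount.

Theorem~\ref{thm:main} uses only the sizes of the errors.
To capture cancellation as well, define the propagated errors by $z_{-1}=0$ and $z_j=\gamma P_{\pi_j}(\epsilon_j+z_{j-1})$.
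The next bound exempts any chosen part $w$ of the schedule from the variation term.

\begin{theorem}\label{thm:split}
Let $q_{\max}$ be as in Theorem~\ref{thm:old}.
For any $w_0,\dots,w_k\ge0$, put $w_j^*=\max_{j\le i\le k}w_i$ and $N_k=E_k-\sum_{j=0}^kw_j(z_j-z_{j-1})$. Then
\[
L_k\le\frac H{Z_k}\Big(2\|N_k\|+2V_k(\eta-w)\,q_{\max}+w_0^*B+\frac H2\sum_{j=0}^kw_j^*\eta_je_j^2+\ln|\A|\Big).
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:split}.
\end{proof}

The choice $w=0$ implies Theorem~\ref{thm:old}, while $w=\eta$ eliminates the variation term.

We now turn to random errors.
By \emph{noise of level $\sigma$} we mean errors with $\|\epsilon_j\|\le\sigma$ and $\E[\epsilon_j\mid\epsilon_1,\dots,\epsilon_{j-1}]=0$.
Let $\nu=\limsup_kV_k(\eta)/Z_k$ and $\eta_\infty=\limsup_k\eta_k$.
For a bounded schedule, Theorem~\ref{thm:old} leaves an error floor of $2H\nu q_{\max}$ regardless of $\sigma$.
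The correct factor in place of $q_{\max}$ is $\min\{\sigma,\eta_\infty\sigma^2\}$.

\begin{theorem}\label{thm:floor}
There is a constant $C_\gamma$, depending only on $\gamma$, with the following property.
For every bounded deterministic schedule with $Z_k\to\infty$ and every noise of level $\sigma$, almost surely
\[
\limsup_kL_k\le C_\gamma\,\nu\min\{\sigma,\eta_\infty\sigma^2\}.
\]
Conversely, for all $\sigma,\eta_\infty>0$ and $\nu\in(0,2/3]$, there are a schedule of period two with these parameters, a five-state MDP and a noise of level $\sigma$ for which $L_k\to\frac{\gamma^3}{32}\nu\min\{\sigma,\eta_\infty\sigma^2\}$.
\end{theorem}

A positive $\nu$ does not always force a floor.
What decides convergence for an individual schedule is the quadratic variation
\[
Q_k=\sum_{j=0}^{k-1}\frac{(\eta_{j+1}-\eta_j)^2}{1+\eta_j}.
\]

\begin{theorem}\label{thm:iff}
Fix $\gamma\in(0,1)$, $\sigma>0$, and a deterministic schedule with $Z_k\to\infty$ and $\sup_j\eta_{j+1}/\eta_j<\infty$.
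The following are equivalent.
\begin{enumerate}
\item[(i)] $L_k\to0$ in probability for every MDP, every $q_0$ and every noise of level $\sigma$.
\item[(ii)] $Q_k/Z_k\to0$.
\end{enumerate}
The implication from (ii) to (i) does not need the bound on $\eta_{j+1}/\eta_j$.
\end{theorem}
\begin{proof}[Proof of Theorems~\ref{thm:floor} and~\ref{thm:iff}]
The upper bounds are in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.
\end{proof}

Every schedule produced by Eq.~\eqref{eq:rule} has bounded growth ratio.
In both lower bounds, the errors are symmetric and independent across iterations, and the loss is the same for every realization of them.

On the positive side, take $\eta_j=(2+(-1)^j)/\sqrt{j+1}$.
Here $\nu=1$, so Theorem~\ref{thm:old} is uninformative.
Eq.~\eqref{eq:hp} in Appendix~\ref{app:upper}, with $w=\eta$, gives $L_k=O(\ln k/\sqrt k)$ with high probability.

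\section{Compensated Geometric Value Iteration}\label{sec:cgvi}

The failures above come from a mismatch of weights.
The value $v_j$ is produced with weight $\eta_j$, but it reaches the policy through $q_{j+1}$, which has weight $\eta_{j+1}$.
Compensated GVI (C-GVI), given in Algorithm~\ref{alg}, stores the accumulated mismatch in a vector $G_k\in\R^\s$ and feeds it into the next bootstrap target $u_k$.

\begin{algorithm}[ht]
\caption{Compensated Geometric Value Iteration}\label{alg}
\begin{algorithmic}[1]
\STATE Set $u_{-1}=G_{-1}=0$ and let $\pi_0$ be uniform.
\FOR{$k=0,1,\dots$}
\STATE Obtain $q_k=r+\gamma Pu_{k-1}+\epsilon_k$, and then choose any $\eta_k>0$.
\STATE Compute $\pi_{k+1}$ and $v_k$ as in Eq.~\eqref{eq:scheme}.
\STATE Set $G_k=G_{k-1}+\eta_k(v_k-u_{k-1})$.
\STATE Let $u_k$ be $G_k/\bar\eta_k$ clipped to $[-v_{\max},v_{\max}]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here $\epsilon_0$ may be nonzero.
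Each iteration still uses one Bellman evaluation.
With a constant schedule and inactive clipping, $u_k=v_k$ and the method is MD-VI.

\begin{theorem}\label{thm:cgvi}
For every schedule and every error sequence, C-GVI satisfies
\[
L_k\le\frac H{Z_k}\Big(4\max_{0\le i\le k}\Big\|\sum_{j=i}^k\eta_j\epsilon_j\Big\|+4\bar\eta_kv_{\max}+\ln|\A|\Big).
\]
\end{theorem}

The errors enter only through weighted sums, with a factor linear in $H$.
Neither the errors nor the iterates $q_k$ need to be bounded.
In particular, inverse-variance weights can be used.

\begin{corollary}\label{cor:var}
Suppose that, given the past, each entry of $\epsilon_j$ is centered and $\sigma_j$-sub-Gaussian, with $\sigma_j>0$ deterministic.
Let $I_k=\sum_{j\le k}\sigma_j^{-2}$ and $\eta_j=\omega\sigma_j^{-2}$ for some $\omega>0$.
With probability at least $1-\zeta$, C-GVI satisfies
\[
L_k\le8H\sqrt{\frac{2\ln(2|\s||\A|/\zeta)}{I_k}}+\frac H{I_k}\Big(4v_{\max}\max_{j\le k}\sigma_j^{-2}+\frac{\ln|\A|}\omega\Big).
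\]
Conversely, suppose $I_k\ge1/(4r_{\max}^2)$.
Every method that sees the MDP only through $r+\gamma Pu_{j-1}+\epsilon_j$, $j\le k$, for targets $u_{j-1}$ of its choice, has $\E L_k\ge H/(8\sqrt{I_k})$ on some such instance.
\end{corollary}
\begin{proof}[Proof of Theorem~\ref{thm:cgvi} and Corollary~\ref{cor:var}]
Both proofs are in Appendix~\ref{app:cgvi}.
\end{proof}

\section{Worked Examples}\label{sec:examples}

This section compares the methods on three error patterns. All comparisons are analytic.

\paragraph{Periodic Outliers}
\citet{kitamura} motivate GVI with errors of size at most $K$ that occur only at multiples of $K\ge2$.
A constant coefficient can fail here.
In a one-state MDP with rewards $0$ and $-1/2$, errors equal to $K$ on the worse action give $L_k\to H/2$.

Now use Eq.~\eqref{eq:rule} with $\alpha_2>\gamma$, on any MDP.
Each outlier has $\eta_j\|\epsilon_j\|\le1/\alpha_1$.
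Eventually $\lambda_j\le\alpha_1K$, so the last iteration of each period has weight at least $\alpha_2^{1-K}/(\alpha_1K)$.
Eqs.~\eqref{eq:asym} and~\eqref{eq:alpha} then give
\[
\limsup_kL_k\le\frac{2H^2K\alpha_2^K}{\alpha_2-\gamma},
\]
which is exponentially small in $K$.
By contrast, $\eta_j-\eta_{j-1}=(1-\alpha_2)\eta_j$ whenever $K$ does not divide $j$.
Hence $V_{k+1}(\eta)\ge(1-\alpha_2)Z_k/2$, and the bound of Theorem~\ref{thm:old} never falls below $(1-\alpha_2)Hq_{\max}$.

\paragraph{Symmetric Noise}
Let $\lambda_j$ equal $\alpha_1\sigma$ for odd $j$ and $\alpha_1\alpha_2\sigma$ for even $j$.
This schedule violates condition (ii) of Theorem~\ref{thm:iff}.
Appendix~\ref{app:lower} therefore gives an MDP and symmetric noise of level $\alpha_2\sigma$ with $L_k\not\to0$.
Add an isolated absorbing state whose errors have independent random signs, with size $\sigma$ for odd $j$ and $\alpha_2\sigma$ for even $j$.
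Starting from $\lambda_0=\alpha_1\alpha_2\sigma$, Eq.~\eqref{eq:rule} now generates exactly this schedule.

So for every $\alpha_1$ and $\alpha_2$, GVI can fail under bounded symmetric errors that are independent over time.
On the same errors, MD-VI and C-GVI have $L_k=O(k^{-1/2})$ in probability, by Theorems~\ref{thm:split} and~\ref{thm:cgvi}.

\paragraph{Alternating Noise Levels}
Take the three-state MDP of Section~\ref{sec:dynamic} with $q_0=0$.
Let $\sigma_j=\Sigma\ge1$ for odd $j$ and $\sigma_j=1$ for even $j$.
For $j\ge1$, let $\epsilon_j(x,+)$ and the common error $\epsilon_j(s)$ of the two actions at $s$ be independent $N(0,\sigma_j^2)$ variables, with no other errors.
Under Eq.~\eqref{eq:scheme} with any deterministic schedule, the log-odds of $+$ at $x$ are
\[
\sum_{j=1}^k\eta_j\big(-\Delta+\epsilon_j(x,+)+\gamma\epsilon_{j-1}(s)\big).
\]
The brackets are independent Gaussians with variance at least $\gamma^2\Sigma^2$.
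Fix $k\ge\Sigma^2$ and $\Delta=\gamma\Sigma/\sqrt k$.
By Cauchy-Schwarz, the standard deviation of the sum is at least the absolute value of its mean.
The sum is thus positive with probability above $0.15$, and $\E L_k\ge0.07\gamma\Sigma/\sqrt k$.
Corollary~\ref{cor:var} gives $\E L_k=O(H/\sqrt k+H^2/k)$ for C-GVI, independently of $\Sigma$.

\section{Related Work and Discussion}\label{sec:related}

Error averaging goes back to \citet{azar}, and \citet{vieillard} obtained it with linear dependence on the horizon.
\citet{kozuno22} derived near-minimax sample complexity for MD-VI with an added entropy term.
These analyses keep the coefficients fixed.
The closest work is \citet{kitamura}, whose Theorem~\ref{thm:old} is, to our knowledge, the best previous bound for Eq.~\eqref{eq:scheme} with arbitrary coefficients.

Mirror descent with an unregularized one-step evaluation is studied by \citet{liu} and \citet{jia}.
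They prove sublinear rates for constant step sizes, linear rates for adaptive or epoch-wise increasing step sizes, and sample complexity bounds.
There the step sizes are designed for fast convergence, whereas ours may be dictated by the errors and need not be monotone.
We borrow from \citet{liu} the device of shifting the initialization so that the exact iterates are monotone.

Several other ingredients are known.
Lemma~\ref{lem:res} rearranges the telescoping argument of \citet{vieillard} and \citet{kitamura}, which rests on the value difference identity of \citet{kakade}.
Comparing the last iterate with suffix averages, as Lemma~\ref{lem:draw} does, is familiar from stochastic gradient descent \citep{shamir}.
The sharpness proof embeds in Eq.~\eqref{eq:scheme} the chain construction of \citet{bertsekas}; see also \citet{scherrer}.
Freezing the policy to obtain a martingale is standard in two-time-scale analysis.
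Algorithm~\ref{alg} is a form of error feedback \citep{seide}, and \citet{farahmand} used integral control to accelerate value iteration.

\section{Conclusion}\label{sec:conclusion}

For value iteration with a dynamic KL coefficient, we replaced the total variation penalty by a weighted mean of discounted errors with an optimal constant.
We also characterized the schedules of bounded growth ratio that average martingale noise.
The rule of GVI is provably effective against sparse outliers, but it can turn centered noise into bias.
The compensated evaluation step removes this defect.

Some questions remain open.
The sharpness of $2H^2$ is shown with an unbounded schedule, and smoother schedules can do better, as Theorem~\ref{thm:split} shows.
We have not optimized $C_\gamma$.
The noise in Appendix~\ref{app:lower} is correlated across state-action pairs, and we do not know whether condition (ii) remains necessary when the entries are independent.
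All results assume an exact greedy step, and C-GVI has not been tested with neural networks.

\begin{thebibliography}{99}
\bibitem[Azar et al.(2012)]{azar} M.~G. Azar, V.~G\'omez, and H.~J. Kappen. Dynamic policy programming. \emph{JMLR}, 2012.
\bibitem[Bertsekas and Tsitsiklis(1996)]{bertsekas} D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.
\bibitem[Farahmand and Ghavamzadeh(2021)]{farahmand} A.-m. Farahmand and M.~Ghavamzadeh. PID accelerated value iteration algorithm. \emph{ICML}, 2021.
\bibitem[Geist et al.(2019)]{geist} M.~Geist, B.~Scherrer, and O.~Pietquin. A theory of regularized Markov decision processes. \emph{ICML}, 2019.
\bibitem[Jia and Lan(2026)]{jia} Z.~Jia and G.~Lan. Value mirror descent for reinforcement learning. arXiv:2604.06039, 2026.
\bibitem[Kakade and Langford(2002)]{kakade} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
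\bibitem[Kitamura et al.(2021)]{kitamura} T.~Kitamura, L.~Zhu, and T.~Matsubara. Geometric value iteration: Dynamic error-aware KL regularization for reinforcement learning. arXiv:2107.07659, 2021.
\bibitem[Kozuno et al.(2019)]{kozuno19} T.~Kozuno, E.~Uchibe, and K.~Doya. Theoretical analysis of efficiency and robustness of softmax and gap-increasing operators in reinforcement learning. \emph{AISTATS}, 2019.
\bibitem[Kozuno et al.(2022)]{kozuno22} T.~Kozuno, W.~Yang, N.~Vieillard, et al. KL-entropy-regularized RL with a generative model is minimax optimal. arXiv:2205.14211, 2022.
\bibitem[Liu et al.(2025)]{liu} J.~Liu, W.~Li, and K.~Wei. On the convergence of policy mirror descent with temporal difference evaluation. arXiv:2509.18822, 2025.
\bibitem[Scherrer and Lesner(2012)]{scherrer} B.~Scherrer and B.~Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. \emph{NeurIPS}, 2012.
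\bibitem[Seide et al.(2014)]{seide} F.~Seide, H.~Fu, J.~Droppo, G.~Li, and D.~Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. \emph{Interspeech}, 2014.
\bibitem[Shamir and Zhang(2013)]{shamir} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem[Vieillard et al.(2020)]{vieillard} N.~Vieillard, T.~Kozuno, B.~Scherrer, O.~Pietquin, R.~Munos, and M.~Geist. Leverage the average: An analysis of KL regularization in reinforcement learning. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\delta_j=r+\gamma Pv_j-q_j$, $R_k=\sum_{j=0}^k\eta_j\delta_j$ and $W_k=\sum_{j=0}^k\eta_jv_j$.
The first lemma uses only Eq.~\eqref{eq:basic}, so it also applies to C-GVI.

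\begin{lemma}\label{lem:res}
We have $Z_kv_{\pi_{k+1}}\ge W_k+H\min R_k$ and $L_k\le H(\spn(R_k)+\ln|\A|)/Z_k$.
\end{lemma}
\begin{proof}
Summing Eq.~\eqref{eq:basic} gives $Z_kr+\gamma PW_k-W_k=R_k+\ln(\pi_{k+1}/\pi_0)$.
With $P^\pi v=\langle\pi,Pv\rangle$, every policy $\pi$ therefore satisfies
\[
Z_kv_\pi-W_k=(I-\gamma P^\pi)^{-1}\big\langle\pi,\,R_k+\ln(\pi_{k+1}/\pi_0)\big\rangle .
\]
The inverse is nonnegative with row sums $H$.
For $\pi=\pi_{k+1}$, the logarithmic term is a KL divergence, which proves the first claim.
For an optimal $\pi$, the right side is at most $H(\max R_k+\ln|\A|)$.
Subtracting proves the second claim.
\end{proof}

\paragraph{Normalization.}
Hold the realized sequences $(\eta_j)$ and $(\epsilon_j)$ fixed.
Adding a constant to $q_0$ adds constants to all $q_j$, $v_j$ and $t_j$, and changes no policy or span.
We may thus assume $\min q_0=c:=H(\min r-\spn(q_0))$.
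Then $\max q_0=\min r+\gamma c$ and $c+B=H\max r$, so
\begin{equation}\label{eq:norm}
c\le q_0\le r+\gamma c\le t_0,\qquad q_j\le c+B+e_j,\qquad t_j\le c+B+\gamma e_j .
\end{equation}
The last two inequalities follow by induction from $v_j\le\max q_j$.

For $j\ge1$, Eq.~\eqref{eq:basic} gives $v_j-v_{j-1}\ge\langle\pi_j,q_j-q_{j-1}\rangle$, and $q_j-q_{j-1}=\delta_{j-1}+\epsilon_j$.
Hence $\delta_j=t_j-t_{j-1}-\epsilon_j\ge\gamma P_{\pi_j}(\delta_{j-1}+\epsilon_j)-\epsilon_j$.
Since $\delta_0\ge0$, induction yields
\begin{equation}\label{eq:low}
\delta_j\ge-(1+\gamma)e_j .
\end{equation}

\paragraph{Moving averages.}
To bound $R_k$ from above, we show that the iterates cannot fall far below their own moving averages.
We use two choices of rates:
\[
\text{(a)}\quad\rho_j=\eta_j/\bar\eta_k\ \text{ for }j\le k,\text{ with $k$ fixed};\qquad\qquad
\text{(b)}\quad\rho_j=\eta_j/Z_j\ \text{ for all }j.
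\]
For a sequence $f$, let $[f]_j=(1-\rho_j)[f]_{j-1}+\rho_jf_j$.
The initial values are $[q]_{-1}=[v]_{-1}=c$, $[t]_{-1}=r+\gamma c$, $[e]_{-1}=0$ and $[\ln\pi]_{-1}=\ln\pi_0$.
Put $\beta=\gamma(1+\gamma)H$, so that
\[
\gamma(\beta+1+\gamma)=\beta,\qquad \beta+\gamma=2\gamma H,\qquad \beta+\gamma+2=2H .
\]

\begin{lemma}\label{lem:draw}
For both choices of rates, $q_{j+1}\ge[t]_j-e_{j+1}-\beta[e]_j$ for every $j\ge0$ at which $\rho_j$ is defined.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:basic} and induction,
\[
\text{(a)}\quad\bar\eta_k([q]_j-[v]_j)=\ln\pi_{j+1}-[\ln\pi]_j,\qquad
\text{(b)}\quad Z_j([q]_j-[v]_j)=\ln\pi_{j+1}-\ln\pi_0 .
\]
In both cases, the right side is a convex combination of the vectors $\ln\pi_{j+1}-\ln\pi_i$ with $i\le j$.
Its expectation under $\pi_{j+1}$ is a mixture of KL divergences, so
\begin{equation}\label{eq:key}
\langle\pi_{j+1},[q]_j\rangle\ge[v]_j .
\end{equation}
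We also have $[t]_j=r+\gamma P[v]_j$, and $[t]_j\ge[q]_j-(1+\gamma)[e]_j$ by Eqs.~\eqref{eq:norm} and~\eqref{eq:low}.

We prove by induction that $t_j\ge[t]_j-\gamma e_j-\beta[e]_j$; adding $\epsilon_{j+1}$ then gives the lemma.
The case $j=0$ follows from $t_0\ge r+\gamma c$.
If the claim holds at $j$, then
\[
q_{j+1}\ge[q]_j-e_{j+1}-(\beta+1+\gamma)[e]_j .
\]
Using $v_{j+1}\ge\langle\pi_{j+1},q_{j+1}\rangle$ and Eq.~\eqref{eq:key}, we get $v_{j+1}\ge[v]_j-e_{j+1}-(\beta+1+\gamma)[e]_j$.
Therefore $t_{j+1}-[t]_j\ge-\gamma e_{j+1}-\beta[e]_j$, and
\[
t_{j+1}-[t]_{j+1}=(1-\rho_{j+1})(t_{j+1}-[t]_j)\ge-\gamma e_{j+1}-\beta[e]_{j+1}. \qedhere
\]
\end{proof}

\paragraph{Proof of Eq.~\eqref{eq:main}.}
Use the rates (a), for which $\eta_j(f_j-[f]_{j-1})=\bar\eta_k([f]_j-[f]_{j-1})$.
For $1\le j\le k$, Lemma~\ref{lem:draw} gives
\begin{align*}
\eta_j\delta_j&\le\eta_j(t_j-[t]_{j-1})+\eta_je_j+\beta\eta_j[e]_{j-1}\\
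&=\bar\eta_k([t]_j-[t]_{j-1})-\beta\bar\eta_k([e]_j-[e]_{j-1})+(1+\beta)\eta_je_j .
\end{align*}
For $j=0$, we have $\eta_0\delta_0=\bar\eta_k([t]_0-[t]_{-1})+\eta_0([t]_{-1}-q_0)\le\bar\eta_k([t]_0-q_0)$.
Summing, and using $[t]_k-q_0\le B+\gamma[e]_k$ and $\beta\ge\gamma$, we obtain
\[
R_k\le\bar\eta_k([t]_k-q_0-\beta[e]_k)+(1+\beta)Z_k\bar e_k\le\bar\eta_kB+(1+\beta)Z_k\bar e_k .
\]
Eq.~\eqref{eq:low} gives $R_k\ge-(1+\gamma)Z_k\bar e_k$.
Hence $\spn(R_k)\le\bar\eta_kB+2HZ_k\bar e_k$, and Lemma~\ref{lem:res} proves Eq.~\eqref{eq:main}.

\paragraph{Proof of Eq.~\eqref{eq:asym}.}
Use the rates (b), so that $[e]_j=\bar e_j$ and $[v]_j=W_j/Z_j$.
Let $D_j=\max(q_*-[q]_j)-\bar e_j$.
Since $[q]_j-[v]_j\le\ln|\A|/Z_j$,
\begin{equation}\label{eq:vbar}
v_*-[v]_j\le D_j+\bar e_j+\ln|\A|/Z_j .
\end{equation}
Together with Lemma~\ref{lem:draw}, this gives
$q_*-q_{j+1}-e_{j+1}\le\gamma D_j+2\gamma H\bar e_j+\ln|\A|/Z_j$.
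Consequently,
\[
D_{j+1}\le\Big(1-\frac{\rho_{j+1}}H\Big)D_j+\frac{\rho_{j+1}}H\Big(2\gamma H^2\bar e_j+\frac{H\ln|\A|}{Z_j}\Big).
\]
We have $\prod_{j=1}^k(1-\rho_j)=Z_0/Z_k\to0$, so $\sum_j\rho_j=\infty$.
It follows that $\limsup D_j\le2\gamma H^2\limsup\bar e_j$.

Lemma~\ref{lem:res} and Eq.~\eqref{eq:low} give $v_{\pi_{k+1}}\ge[v]_k-(1+\gamma)H\bar e_k$.
By Eq.~\eqref{eq:vbar}, $L_k\le D_k+2H\bar e_k+\ln|\A|/Z_k$.
Since $2\gamma H^2+2H=2H^2$, Eq.~\eqref{eq:asym} follows.

\paragraph{Sharpness.}
Fix $\theta\in(0,1)$ and $n\ge1$, and let $g_l=2\theta H(1-\gamma^l)$.
The states are $0,\dots,n$, and state $0$ is absorbing with zero reward.
At $l\ge1$, action \emph{move} leads to $l-1$ with zero reward, and action \emph{stay} remains at $l$ with reward $-g_l$.

Let $\mu_i$ stay at $i$ and move elsewhere, so that $\mu_0$ is optimal.
Then $v_{\mu_i}(l)=-\gamma^{l-i}Hg_i$ for $l\ge i$, and $v_{\mu_i}(l)=0$ otherwise.
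For $l\ge1$,
\[
q_{\mu_i}(l,\text{stay})-q_{\mu_i}(l,\text{move})=
\begin{cases}-g_l,&l<i,\\-Hg_i,&l=i,\\\gamma^{l-i}g_i-g_l,&l>i.\end{cases}
\]
This difference is always negative, and it equals $-2\theta$ at $l=i+1$.
For $i<n$, adding errors $+1$ to stay and $-1$ to move at state $i+1$ thus makes $\mu_{i+1}$ strictly greedy on states $1,\dots,n$.
For $i=n$, the policy $\mu_0$ is strictly greedy without any error.

We build the schedule in stages, starting near $\mu_0$ by taking $q_0=q_*$ and $\eta_0$ large.
Suppose the current policy $\pi$ is close to $\mu_i$.
As their weights tend to zero, $N$ error-free iterations converge to $N$ applications of $q\mapsto r+\gamma P_\pi q$ and leave the policy unchanged.
Taking $N$ large and then the weights small brings $q$ arbitrarily close to $q_\pi$, and hence close to $q_{\mu_i}$.
Add the above error to the last evaluation, and then use one large weight, at least $1$.
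All policies of the scheme have full support, so the new policy can be made arbitrarily close to $\mu_{i+1}$, with indices modulo $n+1$.

Repeat with $N\to\infty$ and with distances to the $\mu_i$ tending to zero.
Then $Z_k\to\infty$ and $\limsup\bar e_k\le\limsup e_k=1$, while $\limsup L_k\ge Hg_n=2\theta H^2(1-\gamma^n)$.
Letting $\theta\to1$ and $n\to\infty$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:split}}\label{app:split}

Let $y_j=\epsilon_j+z_{j-1}$, so that $\|y_j\|\le e_j$.
Define $\tilde q_j=q_j-y_j$, $\tilde v_j=v_j-\langle\pi_j,y_j\rangle$ and $b_j=\tilde q_{j+1}-\tilde q_j$.
Then $\tilde q_0=q_0$ and $\tilde q_{j+1}=t_j-z_j=r+\gamma P\tilde v_j$.
With $t_{-1}=q_0$, we have
\begin{equation}\label{eq:decomp}
R_k=\sum_{j=0}^k(\eta_j-w_j)(t_j-t_{j-1})+\sum_{j=0}^kw_jb_j-N_k .
\end{equation}
By summation by parts, the first sum has span at most $2V_k(\eta-w)q_{\max}$.
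To bound the span of the second sum, we may use the normalization of Eq.~\eqref{eq:norm}.

Pinsker's inequality gives
\[
\langle\pi_{j+1}-\pi_j,y_j\rangle-\lambda_j\kl(\pi_{j+1}\|\pi_j)
\le\max_{0\le p\le2}\big(pe_j-\lambda_jp^2/2\big)
\le\kappa_j:=\min\{2e_j,\eta_je_j^2/2\}.
\]
Hence
\begin{equation}\label{eq:sand}
\langle\pi_j,\tilde q_j\rangle\le\tilde v_j\le\langle\pi_{j+1},\tilde q_j\rangle+\kappa_j .
\end{equation}
Define scalars $n_0=0$ and $n_{j+1}=\gamma(n_j+\kappa_j)$.
We have $b_0=\delta_0\ge0$, and Eq.~\eqref{eq:sand} gives $b_{j+1}\ge\gamma P_{\pi_{j+1}}b_j-\gamma\kappa_j$.
Thus $b_j+n_j\ge0$.
The upper bound in Eq.~\eqref{eq:sand} also gives $\tilde q_j\le c+B+n_j$ by induction.
For every $l$, it follows that
\[
\sum_{j=0}^l(b_j+n_j)=\tilde q_{l+1}-q_0+\sum_{j=0}^ln_j\le B+\sum_{j=0}^{l+1}n_j\le B+H\sum_{j=0}^l\kappa_j .
\]
Multiply by $w_l^*-w_{l+1}^*\ge0$, where $w_{k+1}^*=0$, and sum over $l\le k$:
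\[
0\le\sum_{j=0}^kw_j(b_j+n_j)\le\sum_{j=0}^kw_j^*(b_j+n_j)\le w_0^*B+H\sum_{j=0}^kw_j^*\kappa_j .
\]
Since the $n_j$ are scalars, the right side bounds $\spn(\sum_jw_jb_j)$.
Eq.~\eqref{eq:decomp} and Lemma~\ref{lem:res} finish the proof. \qed

\section{Upper Bounds under Martingale Noise}\label{app:upper}

In this appendix, the schedule is deterministic and the errors are noise of level $\sigma$.
Then $e_j\le H\sigma$, and we can take $q_{\max}=\|q_0\|+H(r_{\max}+\sigma)$.
Define
\[
\hat z_j=\sum_{i=1}^j(\gamma P_{\pi_i})^{j-i+1}\epsilon_i,\qquad
p_l=\max_s\|\pi_{l+1}(\cdot|s)-\pi_l(\cdot|s)\|_1,\qquad
\iota=\ln\frac{2|\s||\A|}\zeta .
\]

\begin{lemma}\label{lem:mart}
Let $(x_j)$ be a deterministic real sequence.
\begin{enumerate}
\item[(a)] $\|z_j-\hat z_j\|\le H\sigma\sum_{l<j}(j-l)\gamma^{j-l}p_l$, and $p_l\le\min\{2,\,2\eta_l\max(q_l-v_l)\}$.
\item[(b)] With probability at least $1-\zeta$, $\|\sum_{j\le k}x_j\hat z_j\|\le H\sigma(2\iota\sum_{j\le k}x_j^2)^{1/2}$.
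\item[(c)] If the schedule is bounded, $Z_k\to\infty$ and $|x_j|\le\eta_j+\eta_{j+1}$, then $E_k$ and $\sum_{j\le k}x_j\hat z_j$ are $o(Z_k)$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $z_j=\sum_{i=1}^j\gamma^{j-i+1}P_{\pi_j}\cdots P_{\pi_i}\epsilon_i$.
Replacing the factors one at a time gives $\|P_{\pi_j}\cdots P_{\pi_i}-P_{\pi_i}^{j-i+1}\|\le\sum_{l=i}^{j-1}(j-l)p_l$.
Summing over $i\le l$ for each $l$ proves the first bound.
The second follows from $\pi_{l+1}-\pi_l=\pi_{l+1}(1-\exp(-\eta_l(q_l-v_l)))\le\pi_{l+1}\eta_l\max(q_l-v_l)$.

(b) The sum equals $\sum_{i\le k}X_{i,k}\epsilon_i$, where $X_{i,k}=\sum_{j=i}^kx_j(\gamma P_{\pi_i})^{j-i+1}$ is determined by $\epsilon_1,\dots,\epsilon_{i-1}$.
The norm of $X_{i,k}$ is at most $\sum_{j=i}^k|x_j|\gamma^{j-i+1}$.
By Young's convolution inequality, the squares of these bounds sum to at most $H^2\sum_{j\le k}x_j^2$.
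Apply the Azuma-Hoeffding inequality to each entry.

(c) Replacing $X_{i,k}$ by $X_{i,\infty}$ changes the sum by $O(1)$.
The result is a martingale whose first $k$ increments have deterministic bounds with squares summing to $O(Z_k)$.
The same is true of $E_k$.
The strong law for square-integrable martingales proves the claim.
\end{proof}

\paragraph{Theorem~\ref{thm:iff}: (ii) implies (i).}
Let $0\le w_j\le\eta_j$ be deterministic.
By Lemma~\ref{lem:mart}(a), replacing $z$ by $\hat z$ in $N_k$ changes it by at most $2H^3\sigma\sum_{l\le k}w_l^*p_l$, and $p_l\le4\eta_lq_{\max}$.
Apply Lemma~\ref{lem:mart}(b) to the two resulting sums and the Azuma-Hoeffding inequality to $E_k$.
Since $w_0^*\le(\sum_{j\le k}\eta_j^2)^{1/2}$, Theorem~\ref{thm:split} gives, with probability at least $1-3\zeta$,
\begin{equation}\label{eq:hp}
L_k\le\frac C{Z_k}\bigg(1+\Big(\iota\sum_{j\le k}\eta_j^2\Big)^{1/2}+V_k(\eta-w)+\sum_{j\le k}w_j^*\eta_j\bigg).
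\end{equation}
Here $C$ depends only on $\gamma$, $\sigma$, $r_{\max}$, $\|q_0\|$ and $|\A|$.

Fix $\tau>0$ and take $w_j=\min\{\eta_j,\tau\}$.
Let $J$ be the set of $j<k$ with $\max\{\eta_j,\eta_{j+1}\}>\tau$.
Then $\sum_{j\in J}(1+\eta_j)\le2(1+1/\tau)Z_k$, and Cauchy-Schwarz gives
\[
V_k(\eta-w)\le2\eta_0+2\sum_{j\in J}|\eta_{j+1}-\eta_j|\le2\eta_0+2\sqrt{2(1+1/\tau)Z_kQ_k}=o(Z_k).
\]
Also $\bar\eta_k\le\tau+V_k(\eta-w)=o(Z_k)$, so $\sum_{j\le k}\eta_j^2\le\bar\eta_kZ_k=o(Z_k^2)$.
The right side of Eq.~\eqref{eq:hp} is therefore at most $C\tau+o(1)$.
Since $\tau$ and $\zeta$ are arbitrary, $L_k\to0$ in probability. \qed

\paragraph{Theorem~\ref{thm:floor}: the upper bound.}
Write $\ell=\limsup L_k$ and $\kappa=\min\{\sigma,\eta_\infty\sigma^2\}$, and let $\lesssim$ hide factors that depend only on $\gamma$.
We improve the bound on $\ell$ in three steps.

\emph{Step 1.}
Theorem~\ref{thm:main} gives $\ell\le2H^3\sigma$.
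From Eq.~\eqref{eq:sand} and $v_\pi\le\langle\pi,q_*\rangle\le v_*$,
\[
\tilde v_j-v_*\le\gamma\|\tilde v_{j-1}-v_*\|+\kappa_j,\qquad
v_*-\tilde v_j\le\gamma\|\tilde v_{j-1}-v_*\|+L_{j-1}.
\]
Since $\limsup\kappa_j\lesssim\kappa$, we obtain
\begin{equation}\label{eq:track}
\limsup_j\|\tilde v_j-v_*\|\lesssim\ell+\kappa .
\end{equation}
As $\|y_j\|\le H\sigma$, both $\limsup\|v_j-v_*\|$ and $\limsup\|q_j-q_*\|$ are $\lesssim\sigma$.
Because $q_*\le v_*$, Lemma~\ref{lem:mart}(a) now gives $\limsup p_j\lesssim\min\{1,\eta_\infty\sigma\}$, and hence
\begin{equation}\label{eq:freeze}
\limsup_j\|z_j-\hat z_j\|\lesssim\kappa .
\end{equation}

\emph{Step 2.}
Apply Theorem~\ref{thm:split} with $w_j=\min\{\eta_j,\tau\}$ and $\tau>\eta_\infty$, so that $V_k(\eta-w)$ is bounded.
Lemma~\ref{lem:mart}(c) and Eq.~\eqref{eq:freeze} give $\limsup\|N_k\|/Z_k\lesssim\kappa$ almost surely.
Thus $\ell\lesssim\kappa+\tau\sigma^2$.
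Letting $\tau\downarrow\eta_\infty$ along a sequence and combining with $\ell\lesssim\sigma$ yields $\ell\lesssim\kappa$.

\emph{Step 3.}
We have $t_j-q_*-\hat z_j=\gamma P(\tilde v_j-v_*)+z_j-\hat z_j$.
By Step 2 and Eqs.~\eqref{eq:track} and~\eqref{eq:freeze}, the upper limit of its norm is $\lesssim\kappa$.
Summation by parts in Eq.~\eqref{eq:decomp}, with $w=0$, gives
\[
R_k=\sum_{j<k}(\eta_j-\eta_{j+1})(t_j-q_*)-E_k+O(1).
\]
By Lemma~\ref{lem:mart}(c), $\limsup\|R_k\|/Z_k\lesssim\nu\kappa$ almost surely.
Lemma~\ref{lem:res} gives $\ell\lesssim\nu\kappa$. \qed

\section{Lower Bounds under Martingale Noise}\label{app:lower}

The MDP has states $x,s,s_+,s_-,o$ and actions $\pm$.
At $x$, action $+$ pays $-\Delta<0$ and leads to $s$.
At $s$, action $\pm$ leads to $s_\pm$.
All other transitions lead to $o$, and all other rewards are zero.
Thus $L_k=\Delta\,\pi_{k+1}(+|x)$.
Adding an entry state that leads to $x$ would give $\|q_*-q_{\pi_{k+1}}\|=\gamma L_k$, so the lower bounds also apply to the loss in Theorem~\ref{thm:old}.

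Take $q_0=r$, independent uniform signs $\xi_j$, and deterministic amplitudes $a_j\ge0$ with $a_0=0$.
For $j\ge1$, the only nonzero errors are
\[
\epsilon_j(s,\pm)=\pm\frac{\xi_ja_j}{\eta_j},\qquad
\epsilon_j(s_\pm,\cdot)=\mp\frac{\xi_ja_j}{\gamma\eta_{j+1}} .
\]
The second error cancels the first one iteration later.
Indeed, $v_j(o)=0$ and $v_j(s_\pm)=\epsilon_j(s_\pm,\cdot)$, so
\[
\eta_jq_j(s,\pm)=\pm(\xi_ja_j-\xi_{j-1}a_{j-1}),\qquad
\sum_{i\le j}\eta_iq_i(s,\pm)=\pm\xi_ja_j .
\]
By Eq.~\eqref{eq:basic}, $W_j=\ln\langle\pi_0,\exp\sum_{i\le j}\eta_iq_i\rangle$.
Hence $W_j(s)=\phi(a_j)$ with $\phi=\ln\cosh$, whatever the signs are.
It follows that $v_j(s)=(\phi(a_j)-\phi(a_{j-1}))/\eta_j$, and
\begin{equation}\label{eq:odds}
\ln\frac{\pi_{k+1}(+|x)}{\pi_{k+1}(-|x)}=\gamma\Gamma_k-\Delta Z_k,\qquad
\Gamma_k=\sum_{j=1}^{k-1}\frac{\eta_{j+1}}{\eta_j}\big(\phi(a_j)-\phi(a_{j-1})\big).
\end{equation}
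For $a\ge0$, the inequality $\tanh a\ge a/(1+a)$ gives $\phi(a)\ge a^2/(2+2a)\ge\min\{a,a^2\}/4$.

\paragraph{Theorem~\ref{thm:iff}: (i) implies (ii).}
Let $a_j=\omega\eta_{j+1}$ for $j\ge1$.
Since $\eta_{j+1}/\eta_j$ is bounded, the noise has level $\sigma$ for small enough $\omega>0$.
Writing $\eta_{j+1}/\eta_j=1+(\eta_{j+1}-\eta_j)/\eta_j$, we get
\[
\Gamma_k=\phi(\omega\eta_k)+\sum_{j=2}^{k-1}\frac{\eta_{j+1}-\eta_j}{\eta_j}\big(\phi(\omega\eta_{j+1})-\phi(\omega\eta_j)\big)+O(1).
\]
By convexity, the slope of $\phi$ between $\omega\eta_j$ and $\omega\eta_{j+1}$, in either order, is at least its slope between $0$ and $\omega\eta_j$.
The $j$th summand is therefore at least
\[
(\eta_{j+1}-\eta_j)^2\,\frac{\phi(\omega\eta_j)}{\eta_j^2}\ge\frac{\omega^2}2\cdot\frac{(\eta_{j+1}-\eta_j)^2}{1+\omega\eta_j}.
\]
Taking $\omega\le1$ gives $\Gamma_k\ge\omega^2Q_k/2-O(1)$.
If (ii) fails, we can choose $0<\Delta<\gamma\limsup\Gamma_k/Z_k$.
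By Eq.~\eqref{eq:odds}, the sequence $L_k$ is deterministic and $\limsup L_k=\Delta$, so (i) fails. \qed

\paragraph{Theorem~\ref{thm:floor}: the lower bound.}
Choose $\theta\in[1/2,1)$ with $\nu=2(1-\theta)/(1+\theta)$.
For even $j$, let $\eta_j=\eta_\infty$ and $a_j=0$.
For odd $j$, let $\eta_j=\theta\eta_\infty$ and $a_j=a:=\gamma\theta\eta_\infty\sigma$.
The noise has level $\sigma$, and $V_k(\eta)/Z_k\to\nu$.
Each period adds $(1/\theta-\theta)\phi(a)$ to $\Gamma_k$ and $(1+\theta)\eta_\infty$ to $Z_k$.
Since $(1-\theta)/\theta\ge\nu$ and $a\ge\gamma\eta_\infty\sigma/2$,
\[
\lim_k\frac{\Gamma_k}{Z_k}=\frac{(1-\theta)\phi(a)}{\theta\eta_\infty}\ge\frac{\gamma^2}{16}\,\nu\min\{\sigma,\eta_\infty\sigma^2\}.
\]
With $\Delta=\frac{\gamma^3}{32}\nu\min\{\sigma,\eta_\infty\sigma^2\}$, the log-odds in Eq.~\eqref{eq:odds} tend to $+\infty$, and $L_k\to\Delta$. \qed

\section{Proofs for Compensated GVI}\label{app:cgvi}

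\paragraph{Proof of Theorem~\ref{thm:cgvi}.}
Let $M_k=\max_{0\le i\le k}\|\sum_{j=i}^k\eta_j\epsilon_j\|$.
For C-GVI, $\delta_j=\gamma P(v_j-u_{j-1})-\epsilon_j$, so $R_k=\gamma PG_k-E_k$.
By Lemma~\ref{lem:res}, it suffices to show that $\|G_k\|\le2\bar\eta_kv_{\max}+M_k$.

Fix a state $s$, and let $i\in\{-1,\dots,k\}$ be the last index with $u_i(s)<v_{\max}$.
The upper clip is inactive at $i$, so $G_i(s)\le\bar\eta_iu_i(s)$, where $\bar\eta_{-1}=0$.
If $i=k$, this already gives $G_k(s)\le\bar\eta_kv_{\max}$.
Otherwise, Eq.~\eqref{eq:basic} and $\|r+\gamma Pu_{j-1}\|\le v_{\max}$ give
\[
\sum_{j=i+1}^k\eta_jv_j=\ln\Big\langle\pi_{i+1},\exp\sum_{j=i+1}^k\eta_jq_j\Big\rangle\le v_{\max}\sum_{j=i+1}^k\eta_j+M_k .
\]
Since $u_j(s)=v_{\max}$ for $i<j\le k$,
\[
G_k(s)\le\bar\eta_iu_i(s)+\eta_{i+1}\big(v_{\max}-u_i(s)\big)+M_k
\le\big(\eta_{i+1}+|\bar\eta_i-\eta_{i+1}|\big)v_{\max}+M_k\le2\bar\eta_kv_{\max}+M_k .
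\]
The lower bound is symmetric: take the last index with $u_i(s)>-v_{\max}$ and use $\ln\langle\pi,\exp f\rangle\ge\min f$. \qed

\paragraph{Proof of Corollary~\ref{cor:var}.}
We have $Z_k=\omega I_k$ and $\sum_{j\le k}\eta_j^2\sigma_j^2=\omega^2I_k$.
The maximal inequality for sub-Gaussian martingales and a union bound give $\max_{i\le k}\|E_i\|\le\omega\sqrt{2\iota I_k}$ with probability at least $1-\zeta$.
Since $M_k\le2\max_{i\le k}\|E_i\|$, Theorem~\ref{thm:cgvi} gives the upper bound.

For the lower bound, we use Le Cam's two-point argument.
Take one state, two actions with rewards $(\Delta,0)$ or $(-\Delta,0)$, where $\Delta=1/(2\sqrt{I_k})$, and independent $N(0,\sigma_j^2)$ errors.
The method knows $u_{j-1}$, so its observations are equivalent to $r+\epsilon_j$.
The KL divergence between the two laws of the observations is $2\Delta^2I_k=1/2$.
By Pinsker's inequality, their total variation distance is at most $1/2$.
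In one of the two MDPs, the expected probability of the wrong action is therefore at least $1/4$, and $\E L_k\ge H\Delta/4=H/(8\sqrt{I_k})$. \qed

\end{document}
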